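# The Slow Rate Is the True Rate: Lower Bounds for the Kernel Lasso with High-Dimensional Heavy-Tailed Locally Stationary Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Alaya, Bouzebda and Liu (2025) estimate a time-varying regression function by the Lasso over an additive dictionary of kernels centred at the observations. We determine how far their oracle inequalities for this estimator can be improved. With bandwidth $h$, i.i.d. uniform covariates and Gaussian noise, a smooth positive trend already forces a risk of order $(Th^2)^{-1/2}$, up to logarithms, whatever the penalty. The slow rate is therefore attained, and the fast rate $(Th^2)^{-1}$ is not. We then find the optimally tuned worst-case risk over sparse additive $\alpha$-Hölder models with $\beta$-mixing data and noise of tail index $p>2$. For the usual kernels it is $T^{-\rho}$ up to logarithms, where $1/\rho=1/\alpha+\max\{2,(p-1)/(p-2)\}$. Heavy tails thus change the exponent exactly when $p<3$, and the estimator misses the two-dimensional nonparametric rate even for Gaussian noise.

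## 1 Introduction

Guarantees for the Lasso (Tibshirani, 1996) come in two forms. Slow rates hold for any design and involve the $\ell_1$ norm of the coefficients. Fast rates involve the number of nonzero coefficients and require a condition on the design. Slow rates are often regarded as pessimistic, and irrelevant covariates are expected to cost only a logarithm.

For locally stationary time series (LSTS), Wang et al. (2025) apply the Lasso to products of a kernel in time and a kernel in one covariate. We call their estimator the *kernel Lasso*. They state slow and fast oracle inequalities under sub-Weibull noise, and under regularly varying noise with tail index above a threshold larger than three.

These results leave open whether another bandwidth or penalty would give a better rate, whether the fast rate is available for this dictionary, and how many moments are needed. We answer these questions in high dimension, up to logarithmic factors.

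**Related works.** General slow and fast bounds are given by Massart and Meynet (2011) and Bickel et al. (2009). Hebiri and Lederer (2013) show that strongly correlated columns can improve the slow bound, which makes an improvement plausible for kernel dictionaries.

In the other direction, Foygel and Srebro (2011), Dalalyan et al. (2017) and Zhang et al. (2017) prove that the Lasso can be limited to the slow rate for every penalty. These are the closest earlier results. Their design matrices are built for that purpose, as are those of Pathak and Ma (2024) for the estimation error. Here the dictionary is prescribed, and our first lower bound uses independent uniform covariates.

Bellec (2018) and van de Geer (2018) prove lower bounds for general designs. Bellec's noise barrier, whose argument we use in Proposition 4(i)–(ii), vanishes once the penalty dominates the noise. His large-signal bias requires a sufficiently large signal. We need bounds for bounded signals and all penalties. Our starting point, that the fitted values control the $\ell_1$ norm when the columns are nonnegative, is related to the self-regularizing property of Slawski and Hein (2013).

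Minimax rates for sparse additive models are studied by Raskutti et al. (2012), and time-varying additive models by Vogt (2012). Han and Wellner (2019) and Kuchibhotla and Patra (2022) give moment conditions for least squares under entropy assumptions. Bodelet et al. (2026) give local upper bounds for high-dimensional nonstationary regression. We know of no earlier lower bound for the kernel Lasso.

**Contributions.** Theorem 1 identifies the risk at a given bandwidth for a whole family of regression functions. It holds even if the penalty is selected with knowledge of the truth. Theorem 2 gives the exact exponent of the best worst-case guarantee for every $p>2$. For Lipschitz components and light tails, the exponent $1/5$ obtainable from Wang et al. (2025) improves to $1/3$ and no further. The Lasso on a trigonometric dictionary attains $1/2$. Corollary 1 rules out the fast rate.

**Layout of the paper.** Sections 2 and 3 describe the model and the estimator. Section 4 states two estimates for kernel-weighted sums. Section 5 contains the main results, and Section 6 concludes. Proofs are in the appendices.

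**Notation.** We write $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$ for the Euclidean, $\ell_1$, maximum and Frobenius norms, and $\|\theta\|_0$ for the number of nonzero entries. The all-ones vector is $\mathbf 1$, and $\mathbb E_\varepsilon$ is expectation given the covariates. Set $L=\log T$ and $I=[3/8,5/8]$.

Throughout, $2\le d\le T^A$ for a fixed $A\ge1$. Positive constants $c,C$ depend only on the kernels and the fixed parameters $A,\alpha,p,s,\varphi,\eta_1,\mu$. All statements hold for $T$ larger than such a constant. A bound holds *with overwhelming probability* (w.o.p.) if its failure probability can be made smaller than any prescribed power of $1/T$ by enlarging its constants. This notion is stable under union bounds over the $d$ coordinates.

## 2 Background on heavy-tailed LSTS

We observe
$$Y_t=m^\star(t/T,X_t)+\varepsilon_t,\qquad X_t\in[0,1]^d,\quad t=1,\dots,T,$$
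where the array index $T$ is suppressed. Local stationarity is understood in the sense of Vogt (2012). The only fact about it that we use is that i.i.d. sequences qualify.

**Definition 1 (Class of laws).** Fix $p>2$, $\varphi>0$ and $\eta_1>1$. The class $\mathcal P_p$ consists of the laws of $(X_t,\varepsilon_t)_{t\le T}$ with the following properties.

1. The covariates are locally stationary, and $(X_t,\varepsilon_t)$ is $\beta$-mixing with $\beta(k)\le\exp(-\varphi k^{\eta_1})$.
2. For each $t$, the coordinates $X_t^j$ are independent, with densities $f_j(t/T,\cdot)$ on $[0,1]$. These satisfy $1/2\le f_j\le2$ and $|f_j(u,x)-f_j(u',x)|\le|u-u'|$.
3. $\mathbb E[\varepsilon_t\mid X_t]=0$ and $\mathbb P(|\varepsilon_t|>x\mid X_t)\le(p/x)^p$ for all $x>0$.

**Example 1 (Gaussian and Pareto noise).** Let the $X_t$ be i.i.d. uniform on $[0,1]^d$, and let the noise be i.i.d. and independent of them. We call this law $P_{\rm G}$ if the noise is standard Gaussian. We call it $P_{\rm Par}$ if the noise is symmetric with $\mathbb P(|\varepsilon_t|>x)=x^{-p}$ for $x\ge1$. Both laws belong to $\mathcal P_p$.

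**Definition 2 (Sparse additive Hölder class).** Fix $\alpha\in(0,1]$ and $s\ge1$. The class $\mathcal H_\alpha$ consists of the functions
$$m(u,x)=g_0(u)+\sum_{j\in S}g_j(u,x^j),\qquad |S|\le s.$$
Here $g_0:\mathbb R\to\mathbb R$ vanishes outside $[1/4,3/4]$, each $g_j:\mathbb R^2\to\mathbb R$ vanishes outside $[1/4,3/4]^2$, and every component satisfies $|g(z)-g(z')|\le\|z-z'\|^\alpha$. We call $g_0$ the *trend*.

The support condition removes boundary bias.

## 3 Sparse penalized estimation procedure

Let $a_{tr}=K_1\big((t-r)/(Th)\big)$. The $T\times Td$ matrix $\mathbf K$ has columns
$$\phi_{r,j}(t)=a_{tr}\,K_2\Big(\frac{X_t^j-X_r^j}{h}\Big),\qquad r\le T,\ j\le d.$$
For $\lambda>0$, the kernel Lasso is
$$\hat\theta\in\arg\min_\theta\Big\{\frac1T\|Y-\mathbf K\theta\|^2+\lambda\|\theta\|_1\Big\}.$$
Write $M=(m^\star(t/T,X_t))_{t\le T}$ and $\Delta=\Delta_\lambda=M-\mathbf K\hat\theta$. The risk, as defined by Wang et al. (2025), is
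$$R=R(\hat m,m^\star)=\frac1T\,\mathbb E\|\Delta\|^2 .$$
We work with the local sample size and the rescaled penalty,
$$n=Th^2,\qquad \tau=T\lambda/2 .$$

### 3.1 Assumptions

**Assumption 1.** The kernels $K_1,K_2$ are symmetric, Lipschitz, nonnegative and supported in $[-1,1]$, with integral one. The bandwidth belongs to $\mathcal B=[L^3T^{-1/2},1/8]$, so that $n\ge L^6$.

Assumption 1 is in force throughout. It adds nonnegativity and a normalization to the kernel assumption of Wang et al. (2025), and it covers their bandwidths $h=T^{-\xi}$, $0<\xi<1/2$. The next assumption is needed only for the exact exponent in Theorem 2.

**Assumption 2.** The derivative $K_2'$ has bounded variation. There is $C_0$ such that $\hat K_2(\omega)=\int K_2(y)e^{i\omega y}dy$ has a zero in $[W,C_0W]$ for every $W\ge1$.

This holds for the triangular kernel, with zeros $2\pi,4\pi,\dots$, and for the Epanechnikov kernel, with zeros at the positive roots of $\tan\omega=\omega$. It also holds for the raised cosine used in the simulations of Wang et al. (2025), with zeros $2\pi,3\pi,\dots$

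We repeatedly use the bound
$$\Big|\sum_{r\in\mathbb Z}F(r/T)-T\int F\Big|\le \mathrm{TV}(F)\tag{1}$$
for compactly supported $F$ with total variation $\mathrm{TV}(F)$. In particular, $\sum_{r\in\mathbb Z}a_{tr}=Th+O(1)$. Define the smoothed component
$$g^h(u,x)=\frac1{Th}\sum_{r=1}^TK_1\Big(\frac{u-r/T}h\Big)\int K_2(y)\,g(r/T,x-hy)\,dy,$$
and define $g_0^h(u)$ by the same formula. For $m\in\mathcal H_\alpha$, let $m^h$ be the sum of its smoothed components. Then $\|m^h-m\|_\infty\le Ch^\alpha$ by (1), since $1/(Th)\le h$.

## 4 Concentration inequalities for kernel-weighted sums

The first estimate follows from standard blocking. Its uniformity in $x$ allows us to substitute the random centre $X_r^j$.

**Proposition 1 (Kernel-weighted sums).** Let $P\in\mathcal P_p$ and $j\le d$. Let $\zeta_t$ be a function of $(X_t,\varepsilon_t)$ with $|\zeta_t|\le B$ and $\mathbb E[\zeta_t^2\mid X_t^j]\le\sigma^2$. Put $\Phi_r(x)=\sum_ta_{tr}K_2((X_t^j-x)/h)\,\zeta_t$. Then, w.o.p.,
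$$\max_{r\le T}\sup_{x\in[0,1]}|\Phi_r(x)-\mathbb E\Phi_r(x)|\le C(L\sigma\sqrt n+L^2B).$$

The second estimate concerns differences of columns that share a time centre. Let $k=\lfloor d/2\rfloor$. For $j\le k$ and nonrandom weights $c_r\in[0,1]$, set
$$\iota_{r,j}=1\{X_r^j\in I,\ X_r^{j+k}\in I\},\qquad D_{r,j}=\iota_{r,j}(\phi_{r,j}-\phi_{r,j+k}),\qquad G=\frac1{kn}\sum_{r\le T,\,j\le k}c_rD_{r,j}D_{r,j}^\top .$$

**Proposition 2 (Differences of columns).** If the $X_t$ are i.i.d. uniform, then
$$\mathbb E\|D_{r,j}\|^2\ge cn,\qquad \mathbb E\|D_{r,j}\|_1\le Cn,\qquad \mathbb E\|D_{r,j}\|^4\le Cn^2,\qquad \mathbb E\|G\|_F^2\le CT(1+n/d).$$

When $c_r\equiv1$ and $d\ge n$, the trace and the squared Frobenius norm of $G$ are thus of order $T$, as they are for the identity matrix. This is what allows irrelevant covariates to reproduce the noise.

## 5 Oracle inequalities and lower bounds

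### 5.1 Slow rates

We first record the upper bound that our lower bounds will match. It combines the usual slow-rate argument with truncation.

**Proposition 3 (Oracle inequality).** Let $P\in\mathcal P_p$, $\|m^\star\|_\infty\le C$ and $1\le B\le T$. If $\tau\ge C_1(L\sqrt n+L^2B)$ for a large enough constant $C_1$, then
$$R\le\mathbb E\inf_\theta\Big\{\frac1T\|\mathbf K\theta-M\|^2+2\lambda\|\theta\|_1\Big\}+CB^{2-p}+\frac1T .$$

Functions in $\mathcal H_\alpha$ have approximations with $\|\theta\|_1\le Ch^{-2}$ (Lemma C.3). The slow remainder is therefore of order $\tau/n$, which is $L/\sqrt n$ for light tails.

#### 5.1.1 Gaussian noise

**Theorem 1 (A trend forces the slow rate).** Let $P=P_{\rm G}$ and $d\ge L\sqrt n$. Let $m\in\mathcal H_\alpha$ have nonnegative components and satisfy $\int g_0\ge\mu>0$. There are constants $c,C$ such that every $m^\star$ with
$$\|m^\star-m^h\|_\infty\le cn^{-1/4}\tag2$$
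satisfies
$$\frac{c}{L\sqrt{Th^2}}\ \le\ \inf_{\lambda>0}R(\hat m,m^\star)\ \le\ \frac{CL}{\sqrt{Th^2}} .$$
The lower bound also holds for $\mathbb E\min_{\lambda\in\Lambda}T^{-1}\|\Delta_\lambda\|^2$, where $\Lambda$ is any nonrandom set of at most $\exp(T^{1/3})$ penalties.

**Remark 1.** Condition (2) holds for $m^\star=m^h$ at every bandwidth. It holds for $m^\star=m$ when $h\le cT^{-1/(4\alpha+2)}$. The last assertion covers cross-validation and any other selection rule on a grid. If $m^\star(t/T,\cdot)$ vanishes for at least half of the indices $t$, the lower bound also survives the addition of an unpenalized constant intercept (Appendix B.2).

**Remark 2.** The mechanism is as follows. Any covariate can be used to represent the trend, and all of them do so at the same $\ell_1$ cost. The penalty is therefore flat on a large set of almost equivalent representations. Within that set the estimator follows the noise, and increasing $\lambda$ does not prevent this.

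#### 5.1.2 Regularly varying noise

The next result collects four restrictions on the tuning. The first two exclude small penalties and the last two exclude large ones.

**Proposition 4 (Restrictions on the tuning).** Let $d\ge T$. There is $c_0>0$ such that the following hold.

(i) Under $P_{\rm G}$, if $\tau\le c_0\sqrt n$, then $R\ge c$ for every bounded $m^\star$.

(ii) Suppose the covariates are i.i.d. uniform, and the noise is i.i.d., symmetric, integrable and independent of them. Then, for every bounded $m^\star$,
$$R\ge c\,\mathbb E\big[\varepsilon_1^2\,1\{|\varepsilon_1|>C\tau\}\big].$$

(iii) If $\tau\ge c_0\sqrt n$, there are an i.i.d. law in $\mathcal P_p$ and a pure trend $m^\star\in\mathcal H_\alpha$ for which $R\ge c\min\{1,\tau/n\}/L$.

(iv) Let $T^{-1/2}\le b\le h$. There is $m^\star\in\mathcal H_\alpha$ such that, under $P_{\rm G}$, the bound $R\le b^{2\alpha}/L$ implies
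$$\tau\le Cb^\alpha(Tb^2+L\sqrt n).$$
Under Assumption 2, $Tb^2$ can be replaced by $Tb^3$.

By (ii), such noise with infinite variance gives infinite risk at every fixed tuning. This is why we take $p>2$.

**Theorem 2 (Exact exponent).** Let $T\le d\le T^A$ and let Assumption 2 hold. Define
$$\rho=\begin{cases}\dfrac{\alpha}{2\alpha+1},&p\ge3,\\[2ex]\dfrac{\alpha(p-2)}{\alpha(p-1)+p-2},&2<p<3.\end{cases}$$
Then
$$\frac{c\,T^{-\rho}}{L}\ \le\ \inf_{h\in\mathcal B,\ \lambda>0}\ \sup_{P\in\mathcal P_p,\ m^\star\in\mathcal H_\alpha}R(\hat m,m^\star)\ \le\ CL^2\,T^{-\rho}.$$
Without Assumption 2 the upper bound is unchanged. The lower bound then holds with $\rho'$ in place of $\rho$, where $1/\rho'=1/\rho-1/2$.

**Remark 3.** The lower bound uses only i.i.d. data, so neither mixing nor local stationarity affects the exponent. Moreover, $\rho'<\alpha/(\alpha+1)$. Every kernel allowed by Assumption 1 therefore misses the two-dimensional nonparametric rate $T^{-\alpha/(\alpha+1)}$ (Stone, 1982) by a power of $T$.

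For $p\ge3$, changing the dictionary alone recovers that rate.

**Proposition 5 (Trigonometric dictionary).** Let $p\ge3$. Replace the columns of $\mathbf K$ by $\cos(\pi i t/T)\cos(\pi i'X_t^j)$, with $0\le i,i'\le T^{1/(2\alpha+2)}$ and $j\le d$. For $\tau=C_1L^2\sqrt T$ with $C_1$ large, the Lasso satisfies $R\le CL^3T^{-\alpha/(\alpha+1)}$ uniformly over $\mathcal P_p$ and $\mathcal H_\alpha$.

Wang et al. (2025) do not state a rate over a smoothness class. Their sub-Weibull penalty is $\lambda\asymp\sqrt{L/n}$. With the approximation of Lemma C.3, their slow bound becomes $h^{2\alpha}+h^{-3}\sqrt{L/T}$, and optimizing over $h$ gives the first row of Table 1.

| Procedure | Noise | Exponent of $1/T$ | Case $\alpha=1$ | Status |
|---|---|---|---|---|
| Kernel Lasso, penalty of Wang et al. | sub-Weibull | $\frac{\alpha}{2\alpha+3}$ | $\frac15$ | upper bound |
| Kernel Lasso, best tuning | $p\ge3$ | $\frac{\alpha}{2\alpha+1}$ | $\frac13$ | exact |
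| Kernel Lasso, best tuning | $2<p<3$ | $\frac{\alpha(p-2)}{\alpha(p-1)+p-2}$ | $\frac{p-2}{2p-3}$ | exact |
| Trigonometric Lasso | $p\ge3$ | $\frac{\alpha}{\alpha+1}$ | $\frac12$ | upper bound |

Table 1: Rates over $\mathcal H_\alpha$, up to logarithmic factors.

### 5.2 Fast rates

The fast bounds of Wang et al. (2025) depend on a restricted eigenvalue whose size is left unspecified. The next result shows that no evaluation of it, and no choice of penalty, can give the usual sparse remainder in general.

**Corollary 1 (No fast oracle inequality).** Let $K_1(y)=K_2(y)=(1-|y|)_+$, $P=P_{\rm G}$ and $m^\star(u,x)=(1/8-|u-1/2|)_+$. Suppose that $1/(8h)$ is an integer, $h\le cT^{-1/6}$ and $d\ge L\sqrt n$. Then, for every $\lambda>0$,
$$R(\hat m,m^\star)\ \ge\ \frac{c\sqrt{Th^2}}{L^2}\ \mathbb E\inf_\theta\Big\{\frac1T\|\mathbf K\theta-M\|^2+\frac{L\|\theta\|_0}{T}\Big\}.$$

Up to logarithms, the factor lost is $T^{1/3}$ at $h\asymp T^{-1/6}$. It is $T^{1/6}$ at the bandwidth $h\asymp T^{-1/3}$ used in their simulations.

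## 6 Conclusion

The guarantees for the kernel Lasso can be improved to a correctly scaled slow rate, and up to logarithms they cannot be improved further. A trend lets irrelevant covariates fit the noise at no cost in penalty. Below three moments, the larger penalty needed to suppress outliers creates an additional bias.

Some questions remain open. Our bounds differ by powers of $\log T$. Theorem 2 concerns nonrandom tuning, and for $p<3$ its lower bound uses nonuniform covariate densities. We have not treated the weighted total variation penalty, or variants with an unpenalized time-varying intercept.

## Appendix A. Proofs of concentration inequalities

### A.1 Proof of Proposition 1

For fixed $r$ and $x$, the summands are bounded by $CB$. At most $CTh$ of them are nonzero, and each has second moment at most $C\sigma^2h$. Apply Lemma C.1 with $V=C\sigma^2n$, and take a union bound over $r$ and over a grid of mesh $1/T$ in $x$. Both $\Phi_r$ and $\mathbb E\Phi_r$ are $CTB$-Lipschitz, so passing from the grid to $[0,1]$ costs at most $CB$. ∎

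### A.2 Proof of Proposition 2

Fix $j$ and note that $D_{r,j}(r)=0$. Condition on $X_r$ with $\iota_{r,j}=1$, an event of probability $1/16$. The entries $D_{r,j}(t)$, $t\ne r$, are then independent and centred. Their variances are
$$2a_{tr}^2\Big(h\int K_2^2-h^2\Big)\ge\tfrac34a_{tr}^2h,$$
because $\int K_2^2\ge1/2$ and $h\le1/8$. At least one half of the time window around $r$ lies in $\{1,\dots,T\}$, so $\sum_{t\ne r}a_{tr}^2\ge cTh$. This proves the first bound.

Let $H_{tr}$ be the indicator that $|X_t^j-X_r^j|\le h$ or $|X_t^{j+k}-X_r^{j+k}|\le h$. Then
$$|D_{r,j}(t)|\le CH_{tr}\,1\{0<|t-r|\le Th\}.$$
Given $X_r$, the sum of $H_{tr}$ over this window is binomial with mean at most $Cn$. The second and third bounds follow.

Write $G=k^{-1}\sum_{j\le k}G^{(j)}$, where $G^{(j)}=n^{-1}\sum_rc_rD_{r,j}D_{r,j}^\top$. These matrices are i.i.d. By the conditional independence above, their off-diagonal entries have mean zero. The entry $G^{(j)}_{tt'}$ vanishes if $|t-t'|>2Th$, and in general
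$$|G^{(j)}_{tt'}|\le\frac{CW}n,\qquad W=\sum_{r\notin\{t,t'\},\ |r-t|\le Th}H_{tr}H_{t'r}.$$
Given $X_t$ and $X_{t'}$, the variable $W$ is binomial with some mean $\bar W\le Cn$. Hence $\mathbb EG_{tt}^2\le C$.

Now let $t\ne t'$. Outside an event of probability at most $8h$, the points $X_t$ and $X_{t'}$ differ by more than $2h$ in both coordinates $j$ and $j+k$. In that case $H_{tr}H_{t'r}=1$ confines both of these coordinates of $X_r$ to sets of length $O(h)$, so $\bar W\le Cnh$. Therefore
$$\mathbb EW^2\le\mathbb E(\bar W^2+\bar W)\le Cn^2h,$$
and $\mathbb EG_{tt'}^2\le Ch/k$. Summing over $t,t'$ gives $\mathbb E\|G\|_F^2\le CT+CT^2h^2/k$. ∎

## Appendix B. Proofs of oracle inequalities and lower bounds

The residual is $Y-\mathbf K\hat\theta=\varepsilon+\Delta$, and the optimality conditions are
$$\|\mathbf K^\top(\varepsilon+\Delta)\|_\infty\le\tau,\qquad\langle\varepsilon+\Delta,\mathbf K\hat\theta\rangle=\tau\|\hat\theta\|_1.\tag3$$
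For any $\theta$, put $w=\mathbf K\theta-M$, so that $w+\Delta=\mathbf K(\theta-\hat\theta)$. By (3),
$$\langle\varepsilon+\Delta,w+\Delta\rangle\le\tau(\|\theta\|_1-\|\hat\theta\|_1).\tag4$$
Suppose the noise is standard Gaussian and independent of the covariates. Since $\langle\Delta,w+\Delta\rangle\ge-\|w\|^2/4$, inequality (4) and Lemma C.2 give
$$\mathbb E_\varepsilon\big[\langle\varepsilon,w\rangle-\tfrac14\|w\|^2\big]+\tau\,\mathbb E_\varepsilon\big[\|\hat\theta\|_1-\|\theta\|_1\big]\le1+CL\,\mathbb E_\varepsilon\|\Delta\|^2.\tag5$$
Here $\theta$ may be any bounded function of the covariates and the noise.

### B.1 Proof of Proposition 3

Let $\varepsilon'_t=\varepsilon_t1\{|\varepsilon_t|\le B\}-\mathbb E[\varepsilon_t1\{|\varepsilon_t|\le B\}\mid X_t]$ and $\varepsilon''=\varepsilon-\varepsilon'$. Then $\mathbb E\|\varepsilon''\|^2\le CTB^{2-p}$. By Proposition 1, $\|\mathbf K^\top\varepsilon'\|_\infty\le\tau$ with probability at least $1-T^{-5}$. On this event, (4) gives
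$$\langle\Delta,w+\Delta\rangle\le2\tau\|\theta\|_1+\tfrac12\|\varepsilon''\|^2+\tfrac12\|w+\Delta\|^2 .$$
The left side equals $\frac12(\|\Delta\|^2+\|w+\Delta\|^2-\|w\|^2)$. Hence, for all $\theta$,
$$\|\Delta\|^2\le\|w\|^2+4\tau\|\theta\|_1+\|\varepsilon''\|^2.$$
Off this event, we use $\|\mathbf K\hat\theta\|\le\|Y\|$, which follows from (3), to get $\|\Delta\|^2\le CT^3+2\|\varepsilon''\|^2$. Taking expectations finishes the proof. ∎

### B.2 Proof of Theorem 1

Let $\theta^0\ge0$ be the vector of Lemma C.3(c). We have $L^2/n+1/d\le2/(L\sqrt n)$. With $c$ the constant in (2), it follows that
$$\mathbb E\|\mathbf K\theta^0-M\|^2\le(2c^2+C/L)\,T/\sqrt n.\tag6$$
The upper bound follows from Proposition 3 with $p=4$, $B=\sqrt n/L$, $\tau=2C_1L\sqrt n$ and $\theta=\theta^0$. We now prove the lower bound.

**Step 1: the norm of $\theta^0$ is almost minimal.** By Proposition 1 and (1), all column sums of $\mathbf K$ are at most $N=n+CL\sqrt n$ on an event $\Omega$ of probability at least $1-1/T$. This event depends only on the covariates. Put
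$$\delta=\big|N\|\theta^0\|_1-\langle\mathbf 1,M\rangle\big|/T,\qquad \bar g(u)=g_0(u)+\sum_{j\in S}\int g_j(u,x)\,dx .$$
Each of $n\|\theta^0\|_1$ and $\sum_tm^h(t/T,X_t)$ is a sum of $T$ independent bounded variables. Their means are $\sum_r\bar g(r/T)$ and $(1+O(1/(Th)))\sum_r\bar g(r/T)$. Their difference therefore has second moment at most $CT$. Also, $(N-n)\|\theta^0\|_1\le CLT/\sqrt n$. With (2), this yields
$$\mathbb E\delta^2\le(2c^2+C/L)/\sqrt n.\tag7$$

**Step 2: a competitor with the same norm.** Let $c_r=g_0(r/T)$ and $\gamma=c_1/\sqrt n$. For $r\le T$ and $j\le k$, transfer the signed amount
$$\frac{c_r\iota_{r,j}}{kn}\,\sin\big(\gamma\langle\varepsilon,D_{r,j}\rangle\big)$$
from entry $(r,j+k)$ of $\theta^0$ to entry $(r,j)$. When $\iota_{r,j}=1$, both entries are at least $4c_r/(dn)\ge c_r/(kn)$. The resulting vector $\theta$ is thus nonnegative, and $\|\theta\|_1=\|\theta^0\|_1$. Moreover, $w=\mathbf K\theta^0-M+v$, where
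$$v=\frac1{kn}\sum_{r,j}c_r\sin\big(\gamma\langle\varepsilon,D_{r,j}\rangle\big)D_{r,j}.$$

For centred jointly Gaussian $U,U'$ with variances $\sigma^2,\sigma'^2$,
$$\mathbb E[U\sin\gamma U]=\gamma\sigma^2e^{-\gamma^2\sigma^2/2}\ge\gamma\sigma^2-\gamma^3\sigma^4/2,$$
$$|\mathbb E[\sin U\sin U']|=e^{-(\sigma^2+\sigma'^2)/2}\,|\sinh\mathrm{Cov}(U,U')|\le|\mathrm{Cov}(U,U')| .$$
We also have $\sum_rc_r\ge\mu T/2$. For small $c_1$, Proposition 2 therefore gives
$$\mathbb E\langle\varepsilon,w\rangle=\mathbb E\langle\varepsilon,v\rangle\ge c_2T/\sqrt n,\qquad\mathbb E\|v\|^2\le\gamma^2\,\mathbb E\|G\|_F^2\le CT(1/n+1/d),$$
where $c_2$ does not depend on $c$. Define
$$\Gamma=\mathbb E_\varepsilon\big[\langle\varepsilon,w\rangle-\tfrac14\|w\|^2\big]-T\delta^2 .$$
This quantity does not depend on $\lambda$, and $\Gamma\le\mathbb E\|\varepsilon\|^2=T$. By (6) and (7), for small $c$,
$$\mathbb E\Gamma\ge c_2T/(2\sqrt n).\tag8$$

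**Step 3: eliminating the penalty.** Write $\mathcal R_\lambda=\mathbb E_\varepsilon\|\Delta_\lambda\|^2$. We claim that, on $\Omega$,
$$\Gamma\le1+CL\,\mathcal R_\lambda\qquad\text{for every }\lambda>0.\tag9$$
If $\mathcal R_\lambda>\mu^2T/16$, this follows from $\Gamma\le T$. Assume the contrary. Since $\langle\mathbf 1,M\rangle\ge\mu T/2$,
$$N\,\mathbb E_\varepsilon\|\hat\theta\|_1\ge\mathbb E_\varepsilon\langle\mathbf 1,\mathbf K\hat\theta\rangle\ge\langle\mathbf 1,M\rangle-\sqrt{T\mathcal R_\lambda}\ge\mu T/4.\tag{10}$$
On the other hand, (3) and $\|M\|\le C\sqrt T$ give
$$\tau\,\mathbb E_\varepsilon\|\hat\theta\|_1=\mathbb E_\varepsilon\langle\varepsilon+\Delta,M-\Delta\rangle\le C\sqrt{T\mathcal R_\lambda}.$$
Hence $\tau/N\le C\sqrt{\mathcal R_\lambda/T}$. Using (10) once more,
$$\tau\big(\|\theta^0\|_1-\mathbb E_\varepsilon\|\hat\theta\|_1\big)\le\frac\tau N\big(T\delta+\sqrt{T\mathcal R_\lambda}\big)\le T\delta^2+C\mathcal R_\lambda .$$
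Inserting this in (5) proves (9). Since $\mathbb E[\Gamma1_\Omega]\ge\mathbb E\Gamma-1$, inequalities (8) and (9) give
$$\mathbb E\inf_\lambda\mathcal R_\lambda\ge cT/(L\sqrt n).\tag{11}$$
This proves the lower bound on $\inf_\lambda R$.

**Step 4: data-driven penalties.** By Lemma C.2, $\|\Delta_\lambda\|$ is a 1-Lipschitz function of $\varepsilon$. The Gaussian Poincaré and concentration inequalities give
$$\mathbb E_\varepsilon\min_{\lambda\in\Lambda}\|\Delta_\lambda\|\ge\inf_\lambda\sqrt{\mathcal R_\lambda}-1-\sqrt{2\log|\Lambda|}.$$
Thus $\inf_\lambda\mathcal R_\lambda\le2\,\mathbb E_\varepsilon\min_\Lambda\|\Delta_\lambda\|^2+CT^{1/3}$. The right side of (11) is at least $c\sqrt T/L$, so the last term is negligible. ∎

*The intercept in Remark 1.* With an intercept, let $\Delta$ be $M$ minus the whole fit. The residual is orthogonal to $\mathbf 1$, so (3) and (4) persist. The fit is the sample mean plus the Lasso fit on the centred columns, so Lemma C.2 holds with $2$ in place of the additive constant $1$. In (10), replace $\mathbf 1$ by a vector with entries in $[-1,1]$ and sum zero that equals one wherever $m^\star(t/T,\cdot)\not\equiv0$. This vector annihilates the intercept, has the same inner product with $M$, and has inner product at most $N$ in absolute value with each column. The rest of the proof is unchanged.

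### B.3 Proof of Proposition 4

**Parts (i) and (ii).** Take $c_r\equiv1$. For $0\le B<B'\le\infty$, let $\xi_t=\varepsilon_t1\{B<|\varepsilon_t|\le B'\}$, and suppose that $V=\mathbb E\xi_1^2$ is finite. By (3), $|\langle\varepsilon+\Delta,D_{r,j}\rangle|\le2\tau$. Hence
$$\langle\varepsilon,G\xi\rangle\le\|\Delta\|\,\|G\xi\|+\frac{2\tau}{kn}\sum_{r,j}|\langle\xi,D_{r,j}\rangle| .$$
Symmetry, independence and Proposition 2 give
$$\mathbb E\langle\varepsilon,G\xi\rangle=V\,\mathbb E\operatorname{tr}G\ge cTV,\qquad\mathbb E\|G\xi\|^2=V\,\mathbb E\|G\|_F^2\le CTV .$$
They also give $\mathbb E|\langle\xi,D_{r,j}\rangle|\le C\min\{\sqrt{nV},\,nV/B\}$, since $\mathbb E|\xi_1|\le V/B$. Therefore
$$cV\le C\sqrt{RV}+C\tau\min\{\sqrt{V/n},\,V/B\}.$$
For (i), take $B=0$ and $B'=\infty$. For (ii), take $B$ to be a large multiple of $\tau$, which gives $R\ge cV$, and let $B'\to\infty$.

**Part (iii).** We make a few covariates cheaper than the others, but too few to represent the trend accurately. Put $x_0=\min\{1,\tau/n\}$ and $\ell=\lceil C_2/x_0\rceil$, with $C_2$ a large constant. Then $x_0\ge c_0/\sqrt n$ and $\ell=O(\sqrt n)$, so $\ell\le d$.

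Take i.i.d. data with independent standard Gaussian noise and independent coordinates. For $j\le\ell$, let $f_j$ equal $3/2$ on $[1/4,3/4]$ and $1/2$ elsewhere. For $j>\ell$, let $f_j=1$. Set
$$g_0(u)=(1/8-|u-1/2|)_+,\qquad m^\star(u,x)=\int K_1(y)\,g_0(u-hy)\,dy,\qquad\Sigma=\sum_rg_0(r/T)\asymp T .$$
Then $m^\star\in\mathcal H_\alpha$. By (1), $\|m^\star-g_0^h\|_\infty\le C/(Th)$ and $\langle\mathbf 1,M\rangle=\Sigma+O(1)$. Apply Lemma C.3(b) with $J=\{1,\dots,\ell\}$, where $z_j=3/8$. It provides a vector $\theta$, depending only on the covariates, with
$$n\,\mathbb E\|\theta\|_1=\tfrac23\Sigma,\qquad\mathbb E\|w\|^2\le CT(1/\ell+L^2/n).\tag{12}$$

Let $v_t=1+\sum_{j\le\ell}\big(1/f_j(X_t^j)-1\big)$. Then $\mathbb Ev_t=1$ and $|v_t|\le C\ell$. For every $j\le d$,
$$\mathbb E[v_t\mid X_t^j]=1/f_j(X_t^j),\qquad \mathbb E[v_t^2\mid X_t^j]\le C\ell .$$
Proposition 1 and $n\ge L^6$ therefore give, w.o.p.,
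$$\|\mathbf K^\top v\|_\infty\le n+C(L\sqrt{\ell n}+L^2\ell)\le1.1\,n .$$
On this event, $1.1\,n\|\hat\theta\|_1\ge\langle v,M-\Delta\rangle$. Taking expectations,
$$1.1\,n\,\mathbb E\|\hat\theta\|_1\ge\Sigma-O(1)-CT\sqrt{\ell R}.$$
If $R\ge c/\ell$, we are done. Otherwise, with $c$ small, $n\,\mathbb E\|\hat\theta\|_1\ge\frac56\Sigma$. Since $\mathbb E\langle\varepsilon,w\rangle=0$, inequalities (5) and (12) yield
$$x_0\le\tau/n\le C\big(LR+1/\ell+L^2/n\big),$$
with $C$ independent of $C_2$. Choose $C_2\ge4C$ and note that $L^2/n=o(x_0)$. Then $R\ge cx_0/L$.

**Part (iv).** Fix a nonzero $C^2$ function $\chi:\mathbb R\to[0,1]$ supported in $[1/4,3/4]$. Under Assumption 2, choose $\omega\in[1/b,C_0/b]$ with $\hat K_2(\omega h)=0$. Otherwise take $\omega=1/b$. Put
$$\psi(x)=\chi(x)\cos\omega x,\qquad v_t=\psi(t/T)\psi(X_t^1),\qquad m^\star(u,x)=c_3b^\alpha\psi(u)\psi(x^1).$$
The function $\psi$ is bounded by one and is $C/b$-Lipschitz, so $m^\star\in\mathcal H_\alpha$ for small $c_3$. Since $\int\psi^2\ge c$ uniformly in $\omega$, (1) gives $\mathbb E\|v\|^2\ge cT$.

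One integration by parts, together with (1) and $Tb^2\ge1$, gives
$$\Big|\sum_ta_{tr}\psi(t/T)\Big|\le CTb+C/b\le CTb,\qquad\Big|\int K_2\Big(\frac{z-x}h\Big)\psi(z)\,dz\Big|\le Cb .$$
Under Assumption 2, the last integral equals
$$h\operatorname{Re}\Big[e^{i\omega x}\int F(y)e^{i\omega hy}dy\Big],\qquad F(y)=K_2(y)\big(\chi(x+hy)-\chi(x)\big).$$
Since $\mathrm{TV}(F')\le Ch$, two integrations by parts bound it by $Ch^2/(\omega h)^2\le Cb^2$.

By Proposition 1, w.o.p. $\|\mathbf K^\top v\|_\infty\le\Xi$, where $\Xi=C(Tb^2+L\sqrt n)$ in general and $\Xi=C(Tb^3+L\sqrt n)$ under Assumption 2. For columns with $j\ne1$, we use here that the spatial factor of the mean is at most $h|\int\psi|\le Cb^2$.

Suppose now that $R\le b^{2\alpha}/L$. On the event above, $\Xi\|\hat\theta\|_1\ge\langle v,M-\Delta\rangle$, and so
$$\Xi\,\mathbb E\|\hat\theta\|_1\ge cTb^\alpha-T\sqrt R\ge cTb^\alpha/2 .$$
Inequality (5) with $\theta=0$ gives
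$$\tau\,\mathbb E\|\hat\theta\|_1\le1+CLTR+\tfrac14\mathbb E\|M\|^2\le CTb^{2\alpha}.$$
Hence $\tau\le Cb^\alpha\Xi$. ∎

### B.4 Proof of Theorem 2

Let $\nu=\max\{1,1/(p-2)\}$, so that $1/\rho=1/\alpha+1+\nu$.

**Upper bound.** Take $h=T^{-\rho/(2\alpha)}$, $B=n^{1/(p-1)}$ and $\tau=C_1(L\sqrt n+L^2B)$. Proposition 3 and Lemma C.3(c) give
$$R\le C\Big(h^{2\alpha}+\frac{L^2}n+\frac1d+\frac\tau n+B^{2-p}\Big)\le CL^2\big(T^{-\rho}+n^{-1/(1+\nu)}\big).$$
Since $n=T^{\rho(1+\nu)}$, the claim follows.

**Lower bound.** Let $b=c_4T^{-\rho/(2\alpha)}$. As $\rho<\alpha$, we have $b\ge T^{-1/2}$. Suppose that some pair $(h,\lambda)$ has worst-case risk at most $b^{2\alpha}/L$. The constants below do not depend on $c_4$.

Parts (i) and (iii) of Proposition 4 give
$$c_0\sqrt n\le\tau\le Cnb^{2\alpha}.\tag{13}$$
Hence $\sqrt n\ge cb^{-2\alpha}$, and so $\tau\ge cb^{-2\alpha}$. Part (ii), applied to $P_{\rm Par}$, gives $\tau^{2-p}\le Cb^{2\alpha}$. Together,
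$$\tau\ge cb^{-2\alpha\nu}.\tag{14}$$

If $h\le b$, then (13) gives $\tau\le CTb^{2+2\alpha}$. If $h>b$, apply part (iv). By (13), $b^\alpha L\sqrt n=o(\tau)$, so $\tau\le CTb^{3+\alpha}\le CTb^{2+2\alpha}$. In both cases, (14) implies
$$c\le Tb^{2+2\alpha+2\alpha\nu}=c_4^{2\alpha/\rho},$$
which is false for small $c_4$.

Without Assumption 2, take $b=c_4T^{-\rho'/(2\alpha)}$. Both cases now give $\tau\le CTb^{2+\alpha}$. The same contradiction follows, because $2+\alpha+2\alpha\nu=2\alpha/\rho'$. ∎

### B.5 Proof of Proposition 5

The proof of Proposition 3 uses the dictionary only through the event $\|\mathbf K^\top\varepsilon'\|_\infty\le\tau$. For the trigonometric dictionary and $B=\sqrt T$, this event holds w.o.p. by Lemma C.1.

Extend a component $g$ from the unit interval or square evenly and 2-periodically in each variable. By Jackson's theorem, there are cosine polynomials $g_{[i]}$ of degree at most $2^i$ in each variable with $\|g-g_{[i]}\|_\infty\le C2^{-i\alpha}$. By Parseval's identity and Cauchy–Schwarz, the coefficients of $g_{[i]}-g_{[i-1]}$ have $\ell_1$ norm at most $C2^{i(1-\alpha)}$. Summing up to the largest $l$ with $2^l\le T^{1/(2\alpha+2)}$ gives
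$$R\le C\big(2^{-2l\alpha}+L^3T^{-1/2}2^{l(1-\alpha)}+T^{-1/2}\big)\le CL^3T^{-\alpha/(\alpha+1)}.\qquad∎$$

### B.6 Proof of Corollary 1

Theorem 1 with $\alpha=1$ gives $R\ge c/(L\sqrt n)$. It remains to bound the expected infimum by $CL/n$. Piecewise linear interpolation is exact here, so on the unit cube
$$m^\star(u,x)=\sum_{i,l=0}^{1/h}\big(1/8-|ih-1/2|\big)_+\,K_1(u/h-i)\,K_2(x^1/h-l).$$
Let $\delta_0=C\sqrt{L/T}$, which is smaller than $h$. A given lattice point $(ih,lh)$ has no observation $(r/T,X_r^1)$ within distance $\delta_0$ with probability at most $e^{-cT\delta_0^2}$. So, w.o.p., every lattice centre can be moved to such an observation.

This changes each atom by at most $C\delta_0/h$, and only a bounded number of atoms contribute at any point. The resulting $\theta$ satisfies $\|\theta\|_0\le Ch^{-2}$ and $\|\mathbf K\theta-M\|_\infty^2\le CL/n$. On the exceptional event, take $\theta=0$. ∎

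## Appendix C. Useful lemmas

**Lemma C.1 (Bernstein's inequality with blocking).** Let $P\in\mathcal P_p$. Let $Z_t$ be a function of $(X_t,\varepsilon_t)$ with $|Z_t|\le B$ and $\sum_t\mathbb EZ_t^2\le V$. Then, w.o.p.,
$$\Big|\sum_t(Z_t-\mathbb EZ_t)\Big|\le C(L\sqrt V+L^2B).$$

*Proof.* Split the indices into residue classes modulo $q=\lceil CL\rceil$. By induction on the definition of $\beta$, as in Yu (1994), the law of each class is within total variation distance $T\beta(q)$ of the product of its marginals. Bernstein's inequality then bounds the $i$th centred sum by $C(\sqrt{V_iL}+BL)$ w.o.p., where $\sum_iV_i\le V$. Sum over the $q$ classes and apply Cauchy–Schwarz. ∎

The next lemma combines the degrees-of-freedom formula for the Lasso with the usual union bound over subspaces.

**Lemma C.2 (Degrees of freedom and risk).** Let $\mathbf K$ be a fixed matrix with $Td$ columns, let $M$ be fixed, and let $\varepsilon$ be standard Gaussian. The Lasso fit is a 1-Lipschitz function of $\varepsilon$, and
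$$-\mathbb E\langle\varepsilon,\Delta\rangle\le1+8\log(4Td)\,\mathbb E\|\Delta\|^2 .$$

*Proof.* Let $\hat s$ be the rank of the set of columns that attain the bound $\tau$ in (3). Tibshirani and Taylor (2012, Lemmas 1 and 3, Theorem 1) prove that, for any design, the fit is 1-Lipschitz and $\mathrm{df}:=\mathbb E\langle\varepsilon,\mathbf K\hat\theta\rangle$ equals $\mathbb E\hat s$. Note that $\mathrm{df}=-\mathbb E\langle\varepsilon,\Delta\rangle$.

The vector $\Delta$ lies in the span of $M$ and $\hat s$ columns. Let $\Pi$ be the projection onto that span. A fixed projection $\Pi_0$ of rank at most $i+1$ satisfies $\mathbb Ee^{\|\Pi_0\varepsilon\|^2/4}\le2^{(i+1)/2}$. Therefore
$$\mathbb E\exp\big(\tfrac14\|\Pi\varepsilon\|^2-\hat s\log(4Td)\big)\le\sum_{i\ge0}4^{-i}2^{(i+1)/2}<e .$$
By Jensen's inequality and Cauchy–Schwarz,
$$\mathrm{df}^2\le\mathbb E\|\Pi\varepsilon\|^2\,\mathbb E\|\Delta\|^2\le4\big(1+\mathrm{df}\log(4Td)\big)\,\mathbb E\|\Delta\|^2 .$$
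The claim is trivial if $\mathrm{df}\le1$, and follows on dividing by $\mathrm{df}$ otherwise. ∎

**Lemma C.3 (Approximation by the dictionary).** Let $P\in\mathcal P_p$.

(a) Let $g$ be measurable, bounded by $8$ and zero outside $[1/4,3/4]^2$. Let $\theta[g,j]$ have entries $g(r/T,X_r^j)/\big(nf_j(r/T,X_r^j)\big)$ at the positions $(r,j)$, $r\le T$, and zeros elsewhere. Then, for every $t$,
$$\mathbb E\big|(\mathbf K\theta[g,j])_t-g^h(t/T,X_t^j)\big|^2\le \frac{CL^2}n,\qquad n\,\mathbb E\|\theta[g,j]\|_1=\sum_r\int|g(r/T,x)|\,dx .$$

(b) Let $Q(x)=\int K_2(y)1_I(x-hy)\,dy$ and $z_j(u)=\int Q(x)f_j(u,x)\,dx$. For a trend $g_0$ and a nonempty set $J$ of coordinates, put
$$\theta[g_0,J]=\frac1{|J|}\sum_{j\in J}\theta\big[g_0(u)1_I(x)/z_j(u),\ j\big].$$
Then, for every $t$,
$$\mathbb E\big|(\mathbf K\theta[g_0,J])_t-g_0^h(t/T)\big|^2\le C\Big(\frac{L^2}n+\frac1{|J|}+h^2\Big),\qquad n\,\mathbb E\|\theta[g_0,J]\|_1=\frac1{|J|}\sum_{j\in J}\sum_r\frac{|g_0(r/T)|}{4z_j(r/T)} .$$

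(c) For $m\in\mathcal H_\alpha$, put $\theta^0=\theta[g_0,\{1,\dots,d\}]+\sum_{j\in S}\theta[g_j,j]$. Then $\|\theta^0\|_1\le CT/n$ and, for every $t$,
$$\mathbb E\big|(\mathbf K\theta^0)_t-m^h(t/T,X_t)\big|^2\le C\Big(\frac{L^2}n+\frac1d+h^2\Big).$$

The terms $h^2$ are absent if the densities do not depend on time.

*Proof.* (a) Apply Proposition 1 with $\zeta_r=(g/f_j)(r/T,X_r^j)$. By symmetry of the kernels, $(\mathbf K\theta[g,j])_t=\Phi_t(X_t^j)/n$. For fixed $x$, $\mathbb E\Phi_t(x)=n\,g^h(t/T,x)$. The error is thus at most $CL/\sqrt n$ w.o.p., and it is at most $CT$ always. The formula for the norm is immediate.

(b) The function $Q$ takes values in $[0,1]$, is supported in $[1/4,3/4]$ and has integral $1/4$. So $z_j$ is Lipschitz and $z_j\ge1/8$. By (a), up to a mean square error $CL^2/n$, the entry $(\mathbf K\theta[g_0,J])_t$ equals
$$\frac1{|J|}\sum_{j\in J}Q(X_t^j)\,(g_0/z_j)^h(t/T).$$
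The summands are independent and bounded. Their means are
$$z_j(t/T)\,(g_0/z_j)^h(t/T)=g_0^h(t/T)+O(h),$$
with no error term if $z_j$ is constant. The formula for the norm follows from (a).

(c) Add the bounds in (a) and (b). ∎
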